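# Counting the critical angles between two ellipsoidal cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many critical angles a pair of ellipsoidal cones in $\mathbb R^{n+1}$ can have. If the cones have a common axis, then the largest possible number of proper critical angles is exactly $n^2$. If the axes are arbitrary, then this number is of order $n^3$: it lies between $16\lfloor (n+1)/6\rfloor^3$ and $\frac23n(n+1)(n+2)$. The upper bounds require no genericity assumption. The coaxial case rests on a description of the proper critical angles of any two topheavy cones as the critical values of a single function on a sphere. We also show that the maximal angle between two coaxial ellipsoidal cones is given exactly by a semidefinite program.

**Keywords** Critical angle · Maximal angle · Ellipsoidal cones · Topheavy cones · Semidefinite programming

**Mathematics Subject Classification** 15A18 · 52A40 · 90C22 · 90C26

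## 1 Introduction

The principal angles between two linear subspaces, introduced by Jordan (1875), come from an eigenvalue problem, so their number is at most the dimension of the space. For convex cones, criticality is a complementarity condition and counting is less straightforward. This paper carries out the count for ellipsoidal cones.

We use the terminology of Seeger and Sossa (2016a, b). Let $\mathbb S_d$ be the unit sphere of $\mathbb R^d$, and let $P,Q$ be nontrivial closed convex cones in $\mathbb R^{n+1}$, $n\ge1$, with dual cones $P^*,Q^*$. The *maximal angle* of $(P,Q)$ is
$$\Theta(P,Q):=\max\{\arccos\langle u,v\rangle: u\in P\cap\mathbb S_{n+1},\ v\in Q\cap\mathbb S_{n+1}\}.$$
Every maximizer is a *critical pair*, that is, a solution to
$$u\in P\cap \mathbb S_{n+1},\quad v\in Q\cap\mathbb S_{n+1},\quad v-\langle u,v\rangle u\in P^*,\quad u-\langle u,v\rangle v\in Q^*. \tag{1}$$
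The angle formed by such a pair is a *critical angle*. The pair and the angle are *proper* if the angle is neither $0$ nor $\pi$. We write $\Gamma^\circ(P,Q)$ for the set of proper critical angles.

With each positive definite symmetric matrix $A$ of order $n$ one associates the cone
$$E_A:=\{(\xi,t)\in\mathbb R^n\times\mathbb R:\sqrt{\langle \xi,A\xi\rangle}\le t\}.$$
An *ellipsoidal cone* is the image of some $E_A$ under an invertible linear map (cf. the survey by Seeger and Torki 2020). The cones $E_A$ and $E_B$ are called *coaxial*, as both have the axis $\{0\}\times\mathbb R$.

Two special counts are known. Iusem and Seeger (2007) showed that the proper critical angles of $(E_A,E_A)$ correspond to the eigenvalues of $A$, so there are at most $n$ of them. Seeger and Sossa (2016b, Theorem 2.1) showed that two revolution cones have at most three critical angles in any dimension. For two different cones $E_A$ and $E_B$, Proposition 3.6 of the latter paper gives the maximal angle when the smallest eigenvalues of $A$ and $B$ have a common eigenvector. Otherwise it leaves a nonconvex problem.

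Later work has been mainly computational. The algorithm of de Oliveira et al. (2023) finds critical angles of ellipsoidal cones, among others, without certifying maximality. Barbarino et al. (2026) proved that computing the maximal angle between general cones is NP-hard. In the related Euclidean setting, Uteshev and Yashina (2015) obtained by elimination a univariate equation for the distance between two quadrics.

The size of $\Gamma^\circ(P,Q)$ for two general ellipsoidal cones does not seem to have been studied. We prove that
$$\max_{A,B}\ \operatorname{card}\Gamma^\circ(E_A,E_B)=n^2,$$
whereas the maximum $\nu(n)$ of $\operatorname{card}\Gamma^\circ(P,Q)$ over all pairs of ellipsoidal cones in $\mathbb R^{n+1}$ satisfies
$$16\left\lfloor\frac{n+1}{6}\right\rfloor^3\le\nu(n)\le 4\binom{n+2}{3}. \tag{2}$$
Thus the worst-case count is linear for one cone, quadratic for two coaxial cones, and cubic for two cones in arbitrary position. The exact value of $\nu(n)$ is left open.

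Section 2 describes all critical angles of two topheavy cones. Section 3 proves the quadratic count and gives semidefinite programs for $\Theta(E_A,E_B)$ that cover all $A$ and $B$. Section 4 proves (2).

### 1.1 Preliminary material

If $(u,v)$ is a proper critical pair, then $v-\langle u,v\rangle u$ is a nonzero element of $P^*$ orthogonal to $u$. Hence $u$ lies on the boundary of $P$, and this vector is an inner normal to $P$ at $u$. The same applies to $Q$.

We denote by $\Pi_K$ the projection onto a closed convex cone $K$. Recall that $y=\Pi_K(z)$ if and only if $y\in K$, $y-z\in K^*$ and $\langle y,y-z\rangle=0$. Moreover, $\|\Pi_K(z)\|=\max\{\langle z,u\rangle:u\in K,\ \|u\|\le1\}$, and $\frac12\|\Pi_K(\cdot)\|^2$ is continuously differentiable with gradient $\Pi_K$.

For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the Loewner order. The $e_i$ are the standard basis vectors. A critical point of a smooth function is *nondegenerate* if the Hessian there is nonsingular. The following standard device separates critical values.

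**Lemma 1.1** *Let $F(x,\mu)$ be a smooth function of a point $x$ on a manifold and a Euclidean parameter $\mu$. Let $x_1,\dots,x_N$ be nondegenerate critical points of $F(\cdot,\mu_0)$ such that the pairs $(F(x_i,\mu_0),\nabla_\mu F(x_i,\mu_0))$ are distinct. Then the $x_i$ extend to critical points $x_i(\mu)$ depending smoothly on $\mu$, and their values are distinct for all $\mu$ in an open set whose closure contains $\mu_0$.*

*Proof* The implicit function theorem gives $x_i(\mu)$. The gradient of $\mu\mapsto F(x_i(\mu),\mu)$ at $\mu_0$ is $\nabla_\mu F(x_i,\mu_0)$. Choose a direction $h$ with which distinct gradients have distinct inner products. The $N$ values are then distinct at $\mu_0+\tau h$ for all small $\tau>0$, and distinctness is an open condition. □

## 2 Critical angles in a pair of topheavy cones

A *topheavy cone* is the epigraph $\operatorname{epi}f\subseteq\mathbb R^{n+1}$ of a norm $f$ on $\mathbb R^n$. Every nonzero vector in such a cone, or in its dual, has a positive last coordinate. For $w\in\mathbb S_n$, set
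$$\varphi_f(w):=\arcsin\ \max_{x\in\mathbb S_n}\frac{\langle w,x\rangle}{\sqrt{1+f(x)^2}}\ \in\ (0,\pi/2). \tag{3}$$
Identifying $w$ with $(w,0)$, one has $\sin\varphi_f(w)=\|\Pi_{\operatorname{epi}f}(w)\|$. In particular, the even function $\varphi_f$ is continuously differentiable.

The next theorem is a spherical counterpart of the classical link between the double normals of a convex body and its width function (cf. Kuiper 1964).

**Theorem 2.1** *Let $f,g$ be norms on $\mathbb R^n$. Then $\Gamma^\circ(\operatorname{epi}f,\operatorname{epi}g)$ is the set of critical values of $\varphi_f+\varphi_g$ on $\mathbb S_n$. In particular,*
$$\Theta(\operatorname{epi}f,\operatorname{epi}g)=\max_{w\in\mathbb S_n}\,[\varphi_f(w)+\varphi_g(w)]. \tag{4}$$

*Proof* Let $P=\operatorname{epi}f$ and $Q=\operatorname{epi}g$. Fix $w\in\mathbb S_n$ and put $\varphi=\varphi_f(w)$, $\psi=\varphi_g(w)$ and $\theta=\varphi+\psi$. Write $\Pi_P(w)=(\sin\varphi)u$ and $\Pi_Q(-w)=(\sin\psi)v$. Then
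$$u=(\sin\varphi)w+(\cos\varphi)a,\qquad v=-(\sin\psi)w+(\cos\psi)b, \tag{5}$$
where $a,b$ are unit vectors orthogonal to $w$, with positive last coordinates.

Let $h\in\mathbb R^n$ be orthogonal to $w$. The derivative of $\sin\varphi_f$ at $w$ in the direction $h$ is $\langle u,h\rangle$, so that of $\varphi_f$ is $\langle a,h\rangle$. Likewise, that of $\varphi_g$ is $-\langle b,h\rangle$. Hence $w$ is critical for $\varphi_f+\varphi_g$ if and only if the first $n$ coordinates of $a$ and $b$ agree. This amounts to $a=b$.

If $a=b$, then (5) gives $\langle u,v\rangle=\cos\theta$ and
$$\begin{aligned}v-(\cos\theta)u&=\sin\theta\,[(\sin\varphi)a-(\cos\varphi)w],\\ u-(\cos\theta)v&=\sin\theta\,[(\sin\psi)a+(\cos\psi)w].\end{aligned} \tag{6}$$
The brackets are positive multiples of $\Pi_P(w)-w\in P^*$ and $\Pi_Q(-w)+w\in Q^*$. So $\theta$ is a proper critical angle.

Conversely, let $(u,v)$ be a proper critical pair with angle $\theta$. The plane spanned by $u,v$ has an orthonormal basis $\{w,a\}$ in which $w\in\mathbb S_n$ and $a$ has a positive last coordinate. After changing the sign of $w$ if necessary, (5) holds with $b=a$ and with some $\varphi,\psi\in(-\pi/2,\pi/2)$ whose sum is $\theta$. By (1), the brackets in (6) belong to $P^*$ and $Q^*$, respectively. Their last coordinates are therefore positive, which gives $\varphi,\psi>0$. The orthogonal decomposition
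$$w=(\sin\varphi)u-\cos\varphi\,[(\sin\varphi)a-(\cos\varphi)w]$$
now shows that $\Pi_P(w)=(\sin\varphi)u$. Similarly, $\Pi_Q(-w)=(\sin\psi)v$. Thus $\varphi=\varphi_f(w)$, $\psi=\varphi_g(w)$, and $w$ is critical because $a=b$.

Formula (4) follows since $0<\Theta(P,Q)<\pi$. □

Seeger and Sossa (2016b) call $f$ and $g$ *lower correlated* if they have a common minimizer on $\mathbb S_n$. They prove that this condition suffices for equality in (7) below. It is also necessary.

**Corollary 2.2** *For any norms $f,g$ on $\mathbb R^n$,*
$$\Theta(\operatorname{epi}f,\operatorname{epi}g)\le\tfrac12\,[\Theta(\operatorname{epi}f,\operatorname{epi}f)+\Theta(\operatorname{epi}g,\operatorname{epi}g)], \tag{7}$$
*with equality if and only if $f$ and $g$ are lower correlated.*

*Proof* By (4), the right-hand side is $\max\varphi_f+\max\varphi_g$. By (3), the maximizers of $\varphi_f$ are exactly the minimizers of $f$ on $\mathbb S_n$. □

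## 3 Critical angles in a pair of coaxial ellipsoidal cones

Throughout this section, $A,B$ are positive definite symmetric matrices of order $n$, and
$$S:=(I+A)^{-1},\qquad T:=(I+B)^{-1}.$$
Every pair of symmetric matrices with eigenvalues in $(0,1)$ arises in this way. For $f(x)=\sqrt{\langle x,Ax\rangle}$, the maximum in (3) equals $\sqrt{\langle w,Sw\rangle}$. By Theorem 2.1, $\Gamma^\circ(E_A,E_B)$ is the set of critical values on $\mathbb S_n$ of
$$\omega(w):=\Omega(\langle w,Sw\rangle,\langle w,Tw\rangle),\qquad \Omega(s,t):=\arcsin\sqrt s+\arcsin\sqrt t .$$

**Lemma 3.1** *For $w\in\mathbb S_n$, put $s=\langle w,Sw\rangle$, $t=\langle w,Tw\rangle$ and*
$$r=\sqrt{\frac{s(1-s)}{t(1-t)}},\qquad \sigma=s+rt .$$
*Then $w$ is critical for $\omega$ if and only if $(S+rT)w=\sigma w$. Furthermore, the numbers $1-\sigma$, $r-\sigma$ and $\cos\omega(w)$ have the same sign, and*
$$\cos^2\omega(w)=(1-\sigma)(1-\sigma/r).$$
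*In particular, $(r,\sigma)$ determines $\omega(w)$.*

*Proof* The first assertion holds because $\nabla\Omega(s,t)$ is a positive multiple of $(1,r)$. For the rest, write $s=\sin^2\varphi$ and $t=\sin^2\psi$ with $\varphi,\psi\in(0,\pi/2)$. Then
$$r=\frac{\sin\varphi\cos\varphi}{\sin\psi\cos\psi},\qquad 1-\sigma=\frac{\cos\varphi}{\cos\psi}\cos(\varphi+\psi),\qquad r-\sigma=\frac{\sin\varphi}{\sin\psi}\cos(\varphi+\psi).\qquad\square$$

A degree count gives at most $n(n+1)$ candidates for $(r,\sigma)$. The sharp bound comes from showing that the half-line $r<0$, which yields no critical angle, always takes up part of this count.

**Theorem 3.2** *The following statements hold for every $n\ge1$:*

(a) *Each pair $(E_A,E_B)$ has at most $n^2$ proper critical angles.*

(b) *There are exactly $n^2$ of them for all $(A,B)$ in some nonempty open set.*

*Proof* Part (a). By Rellich's theorem (cf. Kato 1976, Chapter II, Section 6), the eigenvalues of $S+rT$ and an orthonormal basis of eigenvectors can be chosen as real-analytic functions of $r\in\mathbb R$. Let $\sigma_1,\dots,\sigma_m$, $m\le n$, be the distinct functions among these eigenvalues. Set
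$$\Phi(r,\sigma):=\prod_{j=1}^m(\sigma-\sigma_j(r)).$$
This is a polynomial, namely the square-free part of $\det(\sigma I-S-rT)$, taken monic in $\sigma$. Indeed, the two agree for a dense set of values of $r$. Its total degree is $m$, because $\sigma_j(r)=O(|r|)$ at infinity. With subscripts denoting partial derivatives, put
$$G:=\sigma(\sigma-1)\Phi_\sigma+r(2\sigma-1-r)\Phi_r,\qquad R(r):=\prod_{j=1}^mG(r,\sigma_j(r)).$$
Being symmetric in the roots of $\Phi(r,\cdot)$, the function $R$ is a polynomial in $r$. Since $\deg G\le m+1$, its growth at infinity gives $\deg R\le m(m+1)$.

Let $w_j(r)$ be any analytic unit eigenvector for $\sigma_j(r)$, and put $s_j=\langle w_j,Sw_j\rangle$ and $t_j=\langle w_j,Tw_j\rangle$. Then $\sigma_j=s_j+rt_j$ and $\sigma_j'=t_j$, so $s_j$ and $t_j$ do not depend on the choice of $w_j$. On the graph of $\sigma_j$ one has $\Phi_r=-t_j\Phi_\sigma$. Substitution yields
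$$G(r,\sigma_j(r))=D_j(r)\prod_{k\ne j}(\sigma_j(r)-\sigma_k(r)),\qquad D_j:=r^2t_j(1-t_j)-s_j(1-s_j). \tag{8}$$

The values of $s_j$ and $t_j$ stay in a compact subset of $(0,1)$. Hence $D_j(0)<0$, and $D_j(r)\to+\infty$ as $r\to-\infty$. Each of the $m$ analytic factors of $R$ is therefore not identically zero and has a negative zero. Orders of vanishing add under multiplication, so the set
$$\mathcal Z:=\{(j,r): r>0,\ G(r,\sigma_j(r))=0\}$$
has at most $m(m+1)-m=m^2$ elements.

Now let $w$ be critical for $\omega$, with $s,t,r,\sigma$ as in Lemma 3.1. Then $r>0$ and $\sigma=\sigma_j(r)$ for some $j$. If also $\sigma=\sigma_k(r)$ with $k\neq j$, then $(j,r)\in\mathcal Z$ by (8). Otherwise, the eigenspace of $\sigma$ is spanned by the analytic eigenvectors that belong to $\sigma_j$. Taking a constant linear combination of them, one may assume $w_j(r)=w$. Then $D_j(r)=0$ by the definition of $r$, and again $(j,r)\in\mathcal Z$. Since $(j,r)$ determines $\omega(w)$, there are at most $m^2\le n^2$ critical values.

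Part (b). The Hessian of $\Omega$ is negative definite on the square $(0,1/2)^2$. This square contains the distinct points
$$z_i=(s_i,t_i):=\left(\sin^2\gamma_i,\ \sin^2(\pi/4-\gamma_i)\right),\qquad\gamma_i=\frac{i\pi}{4(n+1)},\quad i=1,\dots,n,$$
all of which satisfy $\Omega(z_i)=\pi/4$. By strict concavity, no three of them are collinear, and
$$\langle\nabla\Omega(z_i),z_k-z_i\rangle>0\quad\text{for }k\neq i. \tag{9}$$
Take $S=\operatorname{Diag}(s_1,\dots,s_n)$ and $T=\operatorname{Diag}(t_1,\dots,t_n)$. For each $i$, one has on $\mathbb S_n$
$$\omega(w)=\Omega\Big(z_i+\sum_{k\ne i}w_k^2\,(z_k-z_i)\Big).$$
By (9), $e_i$ is a nondegenerate critical point.

Let $i<j$. The restriction of $\Omega$ to the segment $[z_i,z_j]$ has its maximum at a point $\bar z=z_i+\tau(z_j-z_i)$ with $0<\tau<1$. Near each of the two points
$$\sqrt{1-\tau}\;e_i\pm\sqrt\tau\;e_j$$
use the local coordinates $w_j^2$ and $w_k$, $k\ne i,j$. In these coordinates the gradient of $\omega$ vanishes at the point, and the Hessian is diagonal with entries
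$$\langle z_j-z_i,\nabla^2\Omega(\bar z)(z_j-z_i)\rangle\qquad\text{and}\qquad2\langle\nabla\Omega(\bar z),z_k-z_i\rangle,\quad k\neq i,j.$$
The first entry is negative. The others are nonzero, because $\nabla\Omega(\bar z)\neq0$ is orthogonal to $z_j-z_i$ and $z_k$ is off the line through $z_i,z_j$.

We have found $n+2\binom n2=n^2$ nondegenerate critical points, no two of them equal or opposite. The gradient of $\omega(w)$ with respect to $S$ is a positive multiple of $ww^T$, so these gradients are distinct. Lemma 1.1 gives an open set of pairs $(S,T)$ with at least $n^2$ critical values. By (a), there are exactly $n^2$. □

### 3.1 Maximal angle between two coaxial ellipsoidal cones

Although there may be $n^2$ proper critical angles, the largest one can be found by convex optimization. Since $\Omega(s,t)\le\pi/2$ exactly when $s+t\le1$, formula (4) gives
$$\Theta(E_A,E_B)\le\pi/2\iff S+T\preceq I .$$
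Formula (10) below is a matrix version of $-\cos(\varphi+\psi)=\sin\varphi\sin\psi-\cos\varphi\cos\psi$. Its proof uses a theorem of Calderón (1973): a nonnegative biquadratic form on $\mathbb R^2\times\mathbb R^N$ is a sum of squares of bilinear forms.

**Theorem 3.3** *Let $\Theta=\Theta(E_A,E_B)$.*

(a) *If $S+T\not\preceq I$, then, with $K$ ranging over the real matrices of order $n$,*
$$-\cos\Theta=\min_{\|K\|\le1}\big\|S^{1/2}T^{1/2}-(I-S)^{1/2}K(I-T)^{1/2}\big\|. \tag{10}$$

(b) *If $S+T\preceq I$, then*
$$\cos\Theta=\max\Big\{\sqrt{(1-a)(1-b)}:\ a,b\in(0,1],\ \ a^{-1}S+b^{-1}T\preceq I\Big\}. \tag{11}$$

*Proof* Part (a). Put $c=-\cos\Theta>0$, $C=S^{1/2}T^{1/2}$, $U=(I-S)^{1/2}$ and $V=(I-T)^{1/2}$. The unit vectors on the boundaries of $E_A$ and $E_B$ are $(S^{1/2}x,\|Ux\|)$ and $(-T^{1/2}y,\|Vy\|)$, with $x,y\in\mathbb S_n$. Hence
$$c=\max_{x,y\in\mathbb S_n}\,[\langle x,Cy\rangle-\|Ux\|\,\|Vy\|]. \tag{12}$$
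If $\|K\|\le1$, the bracket is at most $\langle x,(C-UKV)y\rangle$. So $c\le\|C-UKV\|$.

Conversely, (12) gives $|\langle x,Cy\rangle|\le\|Ux\|\|Vy\|+c\|x\|\|y\|$ for all $x,y$. It follows that
$$q:=\tau_0^2(\|Ux\|^2+c\|y\|^2)-2\tau_0\tau_1\langle x,Cy\rangle+\tau_1^2(c\|x\|^2+\|Vy\|^2)$$
is nonnegative for all $(\tau_0,\tau_1)\in\mathbb R^2$ and $(x,y)\in\mathbb R^{2n}$. By Calderón's theorem, there are matrices $F_1,\dots,F_4$ such that
$$q=\|\tau_0(F_1x+F_2y)+\tau_1(F_3x+F_4y)\|^2 .$$
Comparing coefficients, one gets
$$F_1^TF_1=U^2,\quad F_4^TF_4=V^2,\quad F_2^TF_2=F_3^TF_3=cI,\quad F_1^TF_4+F_3^TF_2=-C.$$
Thus $F_1U^{-1}$ and $F_4V^{-1}$ are isometries, and $K:=-(F_1U^{-1})^TF_4V^{-1}$ has norm at most one. For this choice, $C-UKV=-F_3^TF_2$ has norm at most $c$.

Part (b). Let $(a,b)$ be feasible in (11), let $w\in\mathbb S_n$, and define $s,t$ as in Lemma 3.1. From $s/a+t/b\le1$ one obtains
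$$1-s\ge(1-a)+at/b,\qquad1-t\ge(1-b)+bs/a.$$
The Cauchy–Schwarz inequality then gives
$$\cos\omega(w)=\sqrt{(1-s)(1-t)}-\sqrt{st}\ \ge\ \sqrt{(1-a)(1-b)} .$$
This proves "$\ge$" in (11).

Now let $w$ maximize $\omega$, and take $a=\sigma$ and $b=\sigma/r$. By Lemma 3.1, $a,b\in(0,1]$ and $(1-a)(1-b)=\cos^2\Theta$. It remains to check that $S+rT\preceq\sigma I$.

We argue as in the proof of the Toeplitz–Hausdorff theorem. Let $w'\in\mathbb S_n$, $w'\ne\pm w$. The map $z(x)=(\langle x,Sx\rangle,\langle x,Tx\rangle)$ sends the great circle through $w$ and $w'$ onto an ellipse, possibly reduced to a segment or a point. Each point of the convex hull of this ellipse is componentwise below some point of the ellipse. As $\Omega$ increases in both variables, $\Omega\le\Theta=\Omega(z(w))$ on the segment $[z(w),z(w')]$. Differentiation at $z(w)$ yields $\langle w',(S+rT)w'\rangle\le\sigma$. □

*Remark 3.4* Both formulas are semidefinite programs. In (10) one minimizes $c$ subject to
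$$\begin{bmatrix}I&K\\K^T&I\end{bmatrix}\succeq0,\qquad\begin{bmatrix}cI&C-UKV\\(C-UKV)^T&cI\end{bmatrix}\succeq0 .$$
In (11) one maximizes $c$ subject to
$$\begin{bmatrix}1-a&c\\c&1-b\end{bmatrix}\succeq0,\qquad\begin{bmatrix}I&S^{1/2}&T^{1/2}\\S^{1/2}&aI&0\\T^{1/2}&0&bI\end{bmatrix}\succeq0 .$$

## 4 Critical angles between ellipsoidal cones in arbitrary position

Without a common axis, Theorem 2.1 no longer applies and the quadratic bound fails.

### 4.1 A cubic upper bound

We use the Bézout inequality in the following form (cf. Fulton 1984, Section 12.3). If an equidimensional complex projective algebraic set of degree $\delta$ is intersected with hypersurfaces of degrees $d_1,\dots,d_k$, then the degrees of all irreducible components of the intersection add up to at most $\delta d_1\cdots d_k$. Components of positive dimension are included, which allows us to treat degenerate pairs.

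**Theorem 4.1** *Any two ellipsoidal cones in $\mathbb R^{n+1}$ have at most $4\binom{n+2}3$ proper critical angles.*

*Proof* There are nonsingular symmetric matrices $M,N$ such that
$$P\cup-P=\{u:u^TMu\le0\},\qquad Q\cup-Q=\{v:v^TNv\le0\}.$$
Let $(u,v)$ be a proper critical pair and $\lambda=\langle u,v\rangle$. By Section 1.1, there are $\alpha,\beta>0$ with
$$u^TMu=0,\qquad v=\lambda u-\alpha Mu,\qquad u=\lambda v-\beta Nv .$$
Hence $(\lambda I-\beta N)(\lambda I-\alpha M)u=u$ and $\lambda^2+\alpha^2\|Mu\|^2=1$. Therefore $u$ and
$$\mu=(\mu_0,\mu_1,\mu_2,\mu_3):=(\lambda^2-1,\ \lambda\alpha,\ \lambda\beta,\ \alpha\beta) \tag{13}$$
solve the system
$$\begin{cases}u^TMu=0,\\(\mu_0I-\mu_1M-\mu_2N+\mu_3NM)u=0,\\ \mu_0\mu_2\,u^Tu+\mu_1\mu_3\,u^TM^2u=0.\end{cases} \tag{14}$$

Consider (14) on the product $\mathbb P^n\times\mathbb P^3$ of complex projective spaces, in its Segre embedding. The first equation defines a set of degree $2\binom{n+2}3$. The second line consists of hyperplane sections, and the third is a quadric section. So the irreducible components $Z$ of the solution set satisfy
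$$\sum_Z\deg Z\le4\binom{n+2}3 .$$
Say that $Z$ *carries* $\lambda$ if it contains a point $(u,\mu)$ obtained as above from a proper critical pair with inner product $\lambda$. It suffices to show that $Z$ carries at most $\deg Z$ values. One may assume that it carries some $\lambda\ne0$.

*Step 1: $Z$ carries no value other than $\pm\lambda$.* On the nonempty Zariski open subset $Z'$ of $Z$ where $\mu_1\mu_2\mu_3\,u^Tu\neq0$, define
$$x=\frac{\mu_3}{\mu_2},\qquad y=\frac{\mu_3}{\mu_1},\qquad\kappa=1-\frac{\mu_0\mu_3}{\mu_1\mu_2},\qquad W=(I-yN)(I-xM).$$
The last two lines of (14) become
$$Wu=\kappa u,\qquad x^2\,u^TM^2u=(\kappa-1)\,u^Tu. \tag{15}$$
Put $z=(I-xM)u$. Then $z^Tu=u^Tu$, $z^Tz=\kappa\,u^Tu$ and $(I-yN)z=\kappa u$. It follows that $z^TNz=0$ and $z^TW=\kappa z^T$.

Differentiate $Wu=\kappa u$ along a holomorphic arc in $Z'$ and multiply by $z^T$. This gives
$$\dot\kappa\;u^Tu=z^T\dot Wu=-\dot y\,z^TNz-\kappa\,\dot x\,u^TMu=0 .$$
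The smooth locus of $Z'$ is connected and dense in $Z$. So $\kappa$ is constant, and $\mu_0\mu_3=(1-\kappa)\mu_1\mu_2$ on all of $Z$. By (13), every value $\tilde\lambda$ carried by $Z$ satisfies $\kappa\tilde\lambda^2=1$.

*Step 2: if $Z$ carries both $\lambda$ and $-\lambda$, then $\deg Z\ge2$.* At a point given by (13) one has $x=\alpha/\lambda$. Thus $x$ takes values of both signs and is not constant on $Z'$.

Suppose that $\deg Z=1$. Then $Z$ is a linear subspace of the Segre variety, so one of its two projections is a single point. Since $x$ is not constant, the point $u\in\mathbb P^n$ must be constant. It is real, hence $u^TM^2u\neq0$, and (15) shows that $x^2$ is constant. As $Z'$ is irreducible, $x$ is constant, a contradiction. □

### 4.2 A cubic lower bound

The construction starts from two degenerate cones whose critical pairs are obtained by three independent choices: a principal angle between two subspaces, a semiaxis of the first cone, and a semiaxis of the second.

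**Theorem 4.2** *Let $n+1=2m+k+l$ with positive integers $m,k,l$. Then some pair of ellipsoidal cones in $\mathbb R^{n+1}$ has at least $4mkl$ proper critical angles.*

*Proof* *Step 1: the principal angles.* Let $C=\operatorname{Diag}(c_1,\dots,c_m)$ with distinct $c_h\in(0,1)$. Put $e=m^{-1/2}(1,\dots,1)^T$ and $H=\{x\in\mathbb R^m:\langle e,x\rangle=1\}$. On $H\times H$, consider
$$g_{a,b}(x,y):=\frac{\langle x,Cy\rangle}{\sqrt{(\|x\|^2+a)(\|y\|^2+b)}} .$$
Radial projection turns $g_{0,0}$ into the function $\langle x,Cy\rangle$ on a product of open hemispheres. Each $(e_h,e_h)$ is a critical point of this function, with value $c_h>0$. Its Hessian there is the direct sum of the nonsingular blocks
$$\begin{bmatrix}-c_h&c_i\\c_i&-c_h\end{bmatrix},\qquad i\ne h.$$
Hence there is $\delta>0$ such that, for $a,b\in(0,\delta)$, the function $g_{a,b}$ has $m$ distinct nondegenerate critical points with positive values. At these points $\partial g/\partial a<0$ and $\partial g/\partial b<0$. Fix distinct $a_1,\dots,a_k$ and distinct $b_1,\dots,b_l$ in $(0,\delta)$.

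*Step 2: a degenerate pair.* Let $d=n+1-m$. Define linear maps from $\mathbb R^m\times\mathbb R^d$ to $\mathbb R^m\times\mathbb R^m\times\mathbb R^k\times\mathbb R^l$, both spaces being identified with $\mathbb R^{n+1}$, by
$$\begin{aligned}L_1^0(x,\xi)&=\big(x,\ 0,\ (\sqrt{a_i}\,\xi_i)_{i\le k},\ 0\big),\\L_2^0(y,\eta)&=\big(Cy,\ (I-C^2)^{1/2}y,\ 0,\ (\sqrt{b_j}\,\eta_j)_{j\le l}\big).\end{aligned}$$
For $\varepsilon>0$, let $K_\varepsilon$ be the ellipsoidal cone generated by
$$\{(x,\xi)\in H\times\mathbb R^d:\ \varepsilon\|x-e\|^2+\|\xi\|^2\le1\}.$$
Where $\varepsilon\|x-e\|^2<1$, its boundary rays are smoothly parametrized by
$$p_\varepsilon(x,\xi):=\big(x,\sqrt{1-\varepsilon\|x-e\|^2}\;\xi\big),\qquad(x,\xi)\in H\times\mathbb S_d .$$
Let $F(x,\xi,y,\eta)$ be the cosine of the angle between $L_1p_\varepsilon(x,\xi)$ and $L_2p_\varepsilon(y,\eta)$. On bounded sets, $F$ depends smoothly on the parameter $(\varepsilon,L_1,L_2)$ near $(0,L_1^0,L_2^0)$. At that parameter,
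$$F=g_{a(\xi),b(\eta)}(x,y),\qquad a(\xi)=\sum_{i\le k}a_i\xi_i^2,\quad b(\eta)=\sum_{j\le l}b_j\eta_j^2 .$$

Each $a_i$ is a simple eigenvalue of the quadratic form $a(\cdot)$. So the points $\pm e_i$, $i\le k$, are nondegenerate critical points of $a(\cdot)$ on $\mathbb S_d$. The same holds for $b(\cdot)$ and $\pm e_j$, $j\le l$.

Take $\xi=\pm e_i$, $\eta=\pm e_j$, and let $(x,y)$ be one of the $m$ critical points of $g_{a_i,b_j}$ from Step 1. This gives $4mkl$ critical points of $F$. At each of them the Hessian is block diagonal, with the nonsingular blocks
$$\nabla^2g_{a_i,b_j},\qquad\frac{\partial g}{\partial a}\,\nabla^2a,\qquad\frac{\partial g}{\partial b}\,\nabla^2b,$$
where the last two Hessians are taken on $\mathbb S_d$. These points also have the following property:

(∗) If the $\mathbb R^d$-component of either $p_\varepsilon(x,\xi)$ or $p_\varepsilon(y,\eta)$ is multiplied by $1-\tau$, then the cosine has a positive derivative at $\tau=0$.

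Indeed, the two derivatives are $-2a_i\,\partial g/\partial a$ and $-2b_j\,\partial g/\partial b$.

*Step 3: passing to ellipsoidal cones.* Nondegenerate critical points and property (∗) persist under small changes of the parameter. Choose a nearby parameter with $\varepsilon>0$ and $L_1,L_2$ invertible. Then $P=L_1(K_\varepsilon)$ and $Q=L_2(K_\varepsilon)$ are ellipsoidal cones.

At any of the $4mkl$ critical points, put $p=p_\varepsilon(x,\xi)$. Let $u$ and $v$ be the normalizations of $L_1p$ and $L_2p_\varepsilon(y,\eta)$, and let $\lambda=\langle u,v\rangle$. The gradient of $X\mapsto\langle X,v\rangle/\|X\|$ at $X=L_1p$ is $(v-\lambda u)/\|L_1p\|$. Stationarity of $F$ therefore says that $v-\lambda u$ is normal to the boundary of $P$ at $u$. By (∗), it has a positive inner product with a direction pointing into $P$. So it is a nonzero inner normal and belongs to $P^*$. In the same way, $u-\lambda v\in Q^*$. Hence $(u,v)$ is a proper critical pair.

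*Step 4: separating the angles.* The gradient of $F$ with respect to $L_1$ is the nonzero rank-one matrix
$$\|L_1p\|^{-1}(v-\lambda u)\,p^T.$$
Suppose that two of our critical points have the same value $\lambda$ and the same gradient. Their vectors $p$ are then proportional, and hence equal because $x\in H$. So they have the same $u$ and the same $v-\lambda u$, and thus the same $v$. Since $L_2$ is invertible, the two points coincide.

By Lemma 1.1, a further small change of $L_1$ makes the $4mkl$ values distinct. Step 3 still applies after this change. □

**Corollary 4.3** *The bounds (2) hold for every $n\ge1$. In particular,*
$$\frac2{27}\le\liminf_{n\to\infty}\frac{\nu(n)}{n^3}\le\limsup_{n\to\infty}\frac{\nu(n)}{n^3}\le\frac23 .$$

*Proof* The upper bound is Theorem 4.1. Let $m=\lfloor(n+1)/6\rfloor$. The lower bound is trivial if $m=0$. Otherwise, apply Theorem 4.2 with $k=2m$ and $l=n+1-4m\ge2m$. □

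*Remark 4.4* In $\mathbb R^{12}$, two coaxial ellipsoidal cones have at most $121$ proper critical angles, while Theorem 4.2 gives a pair with at least $128$. The constants in Corollary 4.3 differ by a factor of nine, and we do not know whether $\nu(n)/n^3$ converges.
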